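# How Long Must a Bayesian Wait Before Raising the Order of a Markov Model?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian models a process on $d$ letters by Markov chains of higher and higher order $k$. Before adopting an order, he wants to be $(1-\epsilon)$-confident that his posterior will thereafter give mass $1-\epsilon$ to the Euclidean $\delta$-ball around the true parameter. Radner (2002) proved that a finite wait suffices, and asked how it depends on $k$, $\delta$ and $\epsilon$. I study this question for large $k$, $\delta\le1$ and $\epsilon\le1/10$. Every prior that is diffuse, in the sense of a volume condition, requires a wait of at least a constant times $d^{2k}/\delta^2$. For the uniform prior and fixed $\epsilon$, the shortest wait is asymptotic to $\frac{2d}{d+1}d^{2k}/\delta^2$. For that prior and varying $\epsilon$, it is $\delta^{-2}d^k(d^k+\epsilon^{-1/(d-1)})^{1+o(1)}$. If the priors are uniformly diffuse and each is the marginal of the next, the wait is exponentially longer: the base $d^2$ cannot be attained. An example shows that it can be approached.

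*Key Words and Phrases:* model revision, posterior concentration, compatible priors, Dirichlet environment, de Bruijn graph

## 1 Introduction

Let $M(k)$ be the set of stationary Markov chains of order $k$ on $d$ letters. Radner (2002) considers a boundedly rational decision-maker (DM) who holds no prior on the union of these sets. Instead, at a date $t(k)$ the DM adopts a prior $\mu^k$ on $M(k)$ and recomputes his posterior. Radner's Theorem 10 says that, if the dates are late enough, the DM becomes confident that his current posterior is concentrated near the truth. The proof uses Egoroff's Theorem and gives no rate. Radner closes by asking how fast $t(k)$ must grow, and how it depends on the accuracy $\delta$ and the error probability $\epsilon$.

Some condition on the priors is needed, since a DM who is almost certain at the outset need not wait. I use a volume condition, called *diffuseness*, which holds for instance when the rows of the transition matrix are independent with a fixed Dirichlet law. For every diffuse prior the wait is at least of order $d^{2k}/\delta^2$ (Theorem 5). Thus it grows like the *square* of the dimension of $M(k)$, or faster. Here and below, $k$ is large, $\delta\le1$ and $\epsilon\le1/10$.

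The uniform prior attains this order (Theorem 7). For fixed $\epsilon$ its shortest wait is

$$\Big(\frac{2d}{d+1}+o(1)\Big)\frac{d^{2k}}{\delta^2}.$$

The confidence level affects the exponential growth rate only when $\epsilon$ falls below about $d^{-(d-1)k}$. Beyond that point the wait is governed by the possibility that the chain is trapped in a run of one letter.

Radner also wants each prior to be "consistent" with its predecessor, but his draft does not define the term. One natural meaning is that a revision leaves unchanged the DM's beliefs about the block probabilities he had already considered. I call such priors *coherent*. Coherence has an exponential price: *every coherent, uniformly diffuse sequence of priors requires a wait of at least $c(d^2+c)^k/\delta^2$ for some $c>0$* (Theorem 11). On the other hand, every base larger than $d^2$ suffices for some such sequence (Theorem 12). If consistency is understood in terms of conditioning, there is no first-order price at fixed $\epsilon$.

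The closest statistical results I know are the minimax bounds of Hao, Orlitsky and Pichapati (2018) and Wolfer and Kontorovich (2021) for estimating a transition matrix. These take as given the smallest stationary probability, together with a mixing parameter or a lower bound on the entries. In Radner's problem such quantities are random, and they degenerate as $k$ grows. The main task is to find out how the stationary probabilities and hitting times behave under the prior. Prediction, which discounts rarely visited contexts, is a different and easier problem (Han, Jana and Wu, 2021).

The lower bounds use a volume argument of a standard kind; compare Tatwawadi, Jiao and Weissman (2018). The upper bounds for the uniform prior use the method that Sabot (2011, 2013) developed for random walks in Dirichlet environments. It combines time reversal with flows of bounded energy. I adapt it to the de Bruijn graph and to joint moments of Green functions.

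The constant $2d/(d+1)$ comes from a gamma limit law for the stationary probabilities. Gamma variables are known to be invariant for space-time Dirichlet environments (see Barraquand, Hartmann and Le Doussal, 2026), and martingale limits describe stationary probabilities on sparse random digraphs (Bordenave, Caputo and Salez, 2018). Here I identify the limit without any estimate of the mixing time.

## 2 Preliminaries

Fix $I=\{0,\dots,d-1\}$ with $d\ge2$, and write $n=d^k$. Throughout, $0<\delta\le1$ and $0<\epsilon\le1/10$. Positive constants $c,C$, and the meaning of "large $k$," may depend on $d$ and on other fixed parameters, but never on $k,\delta,\epsilon$. The Euclidean norm is written $|\cdot|$.

A *context* is a word in $I^k$. Let $o$ be the context $0\cdots0$. In the de Bruijn graph, a word $e\in I^{k+1}$ is an edge from its prefix $e^-$ to its suffix $e^+$. A parameter in $M(k)$ is a pair $\theta=(Q,s)$, where $Q=(q_e)$ is a transition matrix with rows $q_w=(q_{wj})_{j\in I}$, and $s=(s_w)$ is stationary for $Q$. As in Radner's Theorem 10, priors are carried by irreducible matrices, so $Q$ determines $s$. Under the *uniform prior* $\lambda^k$, the rows are independent and uniform on the simplex.

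I count time in transitions, so the data at time $T$ are the successive contexts $X_0,\dots,X_T$. (This is Radner's date $T+k-1$.) Given a prior $\mu$, let $\nu$ be the joint law of the parameter and the data, and let $\psi_T$ be the posterior. Define the *waiting time* $t(\mu,\delta,\epsilon)$ as the least $t$ such that

$$\nu\big\{\psi_T\{\theta':|\theta'-\theta|<\delta\}\ge1-\epsilon\ \text{ for all }T\ge t\big\}\ge1-\epsilon.\tag{1}$$

The conclusion of Radner's Theorem 10 holds exactly when $t(k)\ge t(\mu^k,\delta_k,\epsilon_k)$ for each $k$.

If an event $F$ is determined by the parameter and the data at time $t$, its posterior probabilities form a martingale. Hence

$$\nu\Big\{\sup_{T\ge t}\psi_T(F)>a\Big\}\le\nu(F)/a.\tag{2}$$

For a function $f$ on edges, write $q^f=\prod_eq_e^{f_e}$. Let $\operatorname{div}f(w)$ be the sum of $f$ over edges leaving $w$ minus its sum over edges entering $w$. A *unit flow* from $v$ to $w$ is an $f\ge0$ with $\operatorname{div}f=1_v-1_w$.

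**Proposition 1** (Sabot, 2011, Lemma 1) *Consider a finite, strongly connected directed graph, with loops and multiple edges allowed, and with positive edge weights of zero divergence. Let the exit probabilities at the vertices be independent Dirichlet vectors with these weights as parameters. Then the reversed probabilities $\check q_e=s_{e^-}q_e/s_{e^+}$, grouped by $e^+$, are independent Dirichlet vectors with the same edge weights as parameters.*

For contexts $v,w$, choose $\omega$ uniformly in $I^{2k}$. The word $v\omega w$ traces a path of $3k$ edges from $v$ to $w$. Let $f^{vw}_e$ be the expected number of times this path uses $e$.

**Proposition 2** *The unit flow $f^{vw}$ satisfies $|f^{vw}|\le6$. For large $k$ and $v\ne w$, there is also a unit flow $f$ from $v$ to $w$ with $|f|\le12d^2$ and $f_e\le1/(d-1)$ for all $e$.*

**Proof.** For $j\le k$, the $j$th edge from either end of the path is uniform on a set of $d^j$ edges. Each of the middle $k$ edges is uniform on all edges. Thus
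$$|f^{vw}|\le2\sum_{j\ge1}d^{-j/2}+kd^{-(k+1)/2}\le6.$$

Give $e$ the capacity $\min\{1/(d-1),\,2d^2f^{vw}_e\}$. By the max-flow min-cut theorem, it suffices to show that every cut between $v$ and $w$ has capacity at least 1. This is clear if the cut contains $d-1$ edges of capacity $1/(d-1)$.

Otherwise it contains at most $d-2$ such edges. The first $k$ and the last $k$ edges of the path are independent, so the path avoids these edges with probability at least
$$\Big(1-\frac{d-2}{d-1}\Big)^2-(d-2)kd^{-k-1}\ge\frac1{2d^2}.$$
When it does, it uses another edge of the cut. The other edges therefore have total capacity at least 1, which completes the proof.

Define
$$\tau_w=\min\{t\ge1:X_t=w\},\qquad H_w=\max_vE_v\tau_w,\qquad\Gamma=\sum_wH_w,$$
and let $N_w(T)$ count the visits to $w$ at times $0,\dots,T-1$. Note that $H_w\ge1/s_w$, so $\Gamma\ge n^2$. The next proposition is a standard renewal estimate.

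**Proposition 3** *For irreducible $Q$, any initial law, and $0<\eta\le1$,*
$$P\{\tau_w>x\}\le2e^{-x/(2H_w)},\qquad P\{|N_w(T)-Ts_w|>\eta Ts_w\}\le Ce^{-c\eta^2T/H_w}.$$

**Proof.** Since $\tau^r\le r\sum_{0\le i<\tau}(\tau-i)^{r-1}$, the Markov property gives $E_v\tau_w^r\le r!\,H_w^{r-1}E_v\tau_w$. This yields the first bound. By Bernstein's inequality, a sum of $m$ independent return times differs from $m/s_w$ by more than $x$ with probability at most
$$2\exp\{-x^2/(4mH_w/s_w+2H_wx)\}.$$
Apply this with $m=(1\pm\eta)Ts_w+O(1)$ and $x=\eta T/4$, and apply the first bound to the initial delay. Rounding is harmless, because we may assume that $\eta^2T/H_w$, and hence $\eta Ts_w$, is large. This completes the proof.

I shall generate the chain in the usual way (Billingsley, 1961). Each context $w$ carries an independent *stack* of IID letters with law $q_w$, and one letter is read at each visit.

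**Proposition 4** *For any prior $\mu$ on $M(k)$, $k\ge1$, if $\mu\{\Gamma>y\}\le\epsilon/2$, then*
$$t(\mu,\delta,\epsilon)\le C\,y\log^2(y/\epsilon)/\delta^2.$$

**Proof.** A direct use of (2) would require $\mu\{\Gamma>y\}$ to be of order $\epsilon^2$. To avoid this loss, I let the data certify that $\Gamma$ is small. Put
$$L=\lceil A\log(y/\epsilon)\rceil,\qquad B=\lceil3Ly\rceil,\qquad t_0=2LB,$$
where $A$ is a large constant. Note that $y\ge n^2$. Let $R_w$ be the least $r\ge1$ such that every $r$ consecutive terms of $X_1,\dots,X_{t_0}$ include $w$. Let $\mathcal C$ be the event $\sum_wR_w\le B$.

By Proposition 3, $R_w\le3LH_w$ for all $w$, except with probability $2nt_0e^{-L}\le\epsilon/8$. Hence $\nu(\mathcal C^c)\le5\epsilon/8$.

Now fix $Q$ and $w$. Let $h$ be the least integer with $\min_vP_v\{\tau_w\le h\}\ge1/2$. Then $H_w\le2h$, and some $v$ has $P_v\{\tau_w<h\}<1/2$. Repeatedly wait for $v$ and then time the passage to $w$. These passage times are IID. On $\mathcal C$, the first $L$ passages end by time $t_0$, and each lasts at most $R_w$. Thus $P_Q(\mathcal C,\,R_w<h)\le2^{-L}$. Consequently $P_Q(\mathcal C)\le n2^{-L}$ whenever $\Gamma>2B$.

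Suppose instead that $\Gamma\le2B$. Let $\hat\theta=(\hat Q,\hat s)$ consist of the empirical frequencies at time $t=\lceil A'LB/\delta^2\rceil\ge t_0$, where $A'$ is a large constant. Except with probability $Cne^{-L}$, for all $w$ and $j$,
$$|\hat s_w-s_w|\le\delta s_w/4,\qquad|\hat q_{wj}-q_{wj}|^2\le L/(ts_w).$$
The first inequality comes from Proposition 3. The second comes from the maximal form of Hoeffding's inequality, applied to stack averages of at least $ts_w/2$ terms. Since $\sum_w1/s_w\le2B$, they imply $|\hat\theta-\theta|<\delta/2$.

Therefore $F=\mathcal C\cap\{|\hat\theta-\theta|\ge\delta/2\}$ has $\nu(F)\le\epsilon^2/8$. By (2), with probability at least $1-\epsilon$, the event $\mathcal C$ occurs, $F$ does not, and $\psi_T(F)\le\epsilon$ for all $T\ge t$. The triangle inequality then gives (1), which completes the proof.

## 3 Waiting Times in $M(k)$

### 3.1 Diffuse Priors

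For $0<\sigma<1$, call a prior $\mu$ on $M(k)$ *$\sigma$-diffuse* if, for Borel sets $A$,
$$\mu(A)\ge1/10\quad\Longrightarrow\quad\lambda^k(A)\ge\sigma^{n}.$$
This holds, with $\sigma$ independent of $k$, if $\mu$ has a density relative to $\lambda^k$ that is at most $C^n$ with $\mu$-probability at least $19/20$. Independent rows with a fixed Dirichlet law are an example, by Markov's inequality for the positive part of the log density.

**Theorem 5** *For large $k$, every $\sigma$-diffuse prior $\mu$ on $M(k)$ satisfies $t(\mu,\delta,\epsilon)\ge c\,d^{2k}/\delta^2$, where $c$ depends only on $d$ and $\sigma$.*

At $T=t(\mu,\delta,\epsilon)$, estimate $\theta$ by the center of a $\delta$-ball of posterior mass greater than $1/2$, if there is one. Any two such balls intersect. By (1) and Markov's inequality, the resulting estimator $\hat Q$ satisfies
$$P_Q\{|\hat Q-Q|<2\delta\}\ge1/2\tag{3}$$
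outside a set of prior probability at most $2\epsilon$. All the lower bounds in this paper come from the following lemma.

**Lemma 6** *Fix $\sigma$ and let $k$ be large. Let $\lambda'$ be $\lambda^k$, possibly with the law of one row changed. Suppose that $\lambda'(A)\ge\sigma^n$, that $b>0$, and that $\hat Q$ is an estimator based on $T$ transitions. If every $Q\in A$ is irreducible, satisfies (3), and has $s_w\le b/n$ for at least $n/4$ contexts, then*
$$T\ge c\,n^2/(b\delta^2),$$
*where $c$ depends only on $d$ and $\sigma$.*

**Proof.** Call a uniformly distributed row *interior* if its entries are all at least $\eta$. Choose the constant $\eta$ so small that $2^n(d^2\eta)^{n/16}\le\sigma^n/2$. After discarding at most half of the measure of $A$, we may assume that at most $n/16$ of the uniform rows fail to be interior.

Fix $Q\in A$. Since $E_QN_w=Ts_w$, Markov's inequality shows that, with probability at least $3/4$, at least $n/8$ contexts have $N_w\le8bT/n$. Put $m=\lceil n/20\rceil$. Let $F$ be the event that $|\hat Q-Q|<2\delta$ and that some $m$ contexts have both interior rows and $N_w\le8bT/n$. Then $P_Q(F)\ge1/4$.

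For a data sequence $x$ with edge counts $N(x)$, let $\Pi_x$ be the probability measure proportional to $q^{N(x)}d\lambda'$. Since $P_Q(x)\le q^{N(x)}$ and $\sum_xq^{N(x)}=n$,
$$\sigma^n/8\le n\max_x\Pi_x(F).$$

Under $\Pi_x$ the rows are independent. Relative to its uniform prior, a row with $N$ observations has density $\binom{N+d-1}{d-1}$ times a multinomial probability. At an interior row, that probability is at most $C(1+N)^{-(d-1)/2}$, so the density is at most $C(1+N)^{(d-1)/2}$. A ball of radius $2\delta$ in dimension $m(d-1)$ has volume at most $(C\delta^2/m)^{m(d-1)/2}$. Summing over the choices of the $m$ contexts gives
$$\sigma^n/8\le n2^n\Big[\frac{C\delta^2(1+8bT/n)}m\Big]^{m(d-1)/2}.$$
Hence $\delta^2(1+8bT/n)\ge cn$. Since $\delta\le1$ and $n$ is large, this completes the proof of the lemma.

Every $Q$ has $s_w\le2/n$ for at least half of the contexts. Theorem 5 follows by taking $b=2$ and letting $A$ be the set where (3) holds.

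### 3.2 The Uniform Prior

**Theorem 7** *(a) For fixed $\epsilon$, uniformly in $\delta\in(0,1]$,*
$$\lim_{k\to\infty}\frac{\delta^2\,t(\lambda^k,\delta,\epsilon)}{d^{2k}}=\frac{2d}{d+1}.$$

*(b) Put $Y=d^k+\epsilon^{-1/(d-1)}$. For each $\zeta>0$, all large $k$, and all $\delta\le1$ and $\epsilon\le1/10$,*
$$c\,d^kY/\delta^2\le t(\lambda^k,\delta,\epsilon)\le C\,d^kY^{1+\zeta}/\delta^2.$$

The proof needs three lemmas about a matrix drawn from $\lambda^k$. For $x\ne w$ put $g(x,w)=1/P_x\{\tau_w<\tau_x\}$, and put $g(w,w)=1$. From any start, the expected number of visits to $x$ during $[0,\tau_w)$ is at most $g(x,w)$. Therefore
$$H_w\le\sum_xg(x,w),\qquad s_x/s_w\le g(x,w).\tag{4}$$

Call a list of contexts *$\ell$-separated* if the balls of radius $\ell$ around them, in the undirected graph distance, are disjoint and meet no directed cycle of length at most $\ell$. For fixed $\ell$, the size of these balls and the number of such cycles are bounded independently of $k$.

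**Lemma 8** *(a) Fix $0<r<d-1$. For large $k$, $Eg(x,w)^r\le C$ for all $x,w$.*

*(b) Fix $0<r<d$ and $m\ge1$. There is an $\ell$ such that, for large $k$ and every $\ell$-separated list $x,w_1,\dots,w_m$,*
$$E\prod_{i=1}^mg(x,w_i)^r\le C.$$

**Proof.** I first prove a version of Sabot's (2011) Green function estimate with several targets. Let $x,w_1,\dots,w_m$ be distinct, and put $\Phi=\prod_ig(x,w_i)^r$. Suppose that $p>r$, $K>1$, and that nonnegative edge functions $F,\gamma$ satisfy
$$\operatorname{div}F=p\sum_i(1_x-1_{w_i}),\qquad|F|,|\gamma|\le K,\qquad F-\gamma\le1-1/K.\tag{5}$$
I claim that
$$E[q^\gamma\Phi]\le C(d,K,m,p,r).\tag{6}$$

Put $R=2K$. Give the existing edges the weights $1+RF$, and add an edge of weight $Rp$ from each $w_i$ to $x$. These weights have zero divergence. In the corresponding Dirichlet environment, let $\beta_i$ be the reversed probability of the $i$th new edge. This is the probability that an excursion from $x$ ends with that edge. Hence $\beta_i\le1/g(x,w_i)$, where $g$ is computed after deleting the new edges and renormalizing the rows. The renormalized matrix has law proportional to $q^{RF}d\lambda^k$.

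By Proposition 1, $(\beta_1,\dots,\beta_m,1-\sum\beta_i)$ is Dirichlet with parameters $(Rp,\dots,Rp,a)$, where $d\le a\le d(1+RK)$. Since $r<p$, we have $E\prod_i\beta_i^{-Rr}\le C$. Thus, under $\lambda^k$,
$$E[q^{RF}\Phi^R]\le C\,Eq^{RF}.$$
With $R'=R/(R-1)$, Hölder's inequality gives
$$E[q^\gamma\Phi]\le C\,\big(Eq^{RF}\big)^{1/R}\big(Eq^{R'(\gamma-F)}\big)^{1/R'}.$$
All edge exponents on the right lie in a fixed compact subset of $(-1,\infty)$. For such exponents $\xi$, Taylor's theorem, applied row by row, gives
$$\log Eq^\xi\le-h\sum_e\xi_e+C|\xi|^2,\qquad h=-E\log q_e>0.$$
The two linear terms add up to $-h\sum_e\gamma_e\le0$, and the quadratic terms are bounded. This proves (6).

For (a), take $r<p<d-1$ and $\gamma=0$, and let $F$ be $p$ times the second flow of Proposition 2.

For (b), take $r<p<d$. Extending a device of Sabot (2013), I raise the capacity along a path. Let $\pi=(x,v_1,\dots,v_\ell)$ be a directed path. Its vertices are distinct, by separation. For each $i\le m$ and $u\le\ell$, send a mass $p/\ell$ along $\pi$ to $v_u$, and then on to $w_i$ by $f^{v_uw_i}$. The total flow $F$ has the divergence required in (5), and $|F|\le mp(\sqrt\ell+6)$. Moreover,
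$$F\le mp1_\pi+\frac pd+mp\Big(\sum_{j\ge1}\min\{d^{-j},1/\ell\}+kd^{-k-1}+d^{-\ell}\Big).\tag{7}$$

To verify (7), consider the positions at which a given edge can occur in the paths $v_u\omega w_i$.

* For $j\le k$, it can be the $j$th edge for at most $d^{j-1}$ starting contexts, each time with probability $d^{-j}$. This gives the sum in parentheses.
* The middle $k$ positions give the term $kd^{-k-1}$. Positions $\ell+1,\dots,k$ from the end give the term $d^{-\ell}$.
* It can be $j$th from the end, with $j\le\ell$, for at most one pair $(i,j)$. This gives the term $p/d$. Different values of $i$ are excluded by disjointness of the balls. Two values $j<j'$ would force the first $k-j+1$ letters of $w_i$ to have period $j'-j$, which would place $w_i$ within distance $\ell$ of a cycle of length at most $\ell$.

For large $\ell$ and $k$, (7) implies (5) with $\gamma=mp1_\pi$. The probabilities of the $d^\ell$ paths sum to one, so $1\le C\sum_\pi q^{mp1_\pi}$. Summing (6) over the paths completes the proof.

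Write $U_w=ns_w$, and let $\operatorname{av}$ denote the average over the $n$ contexts.

**Lemma 9** *(a) For each $\zeta>0$ and large $k$, $\lambda^k\{\Gamma>CnY^{1+\zeta}\}\le\epsilon/2$.*

*(b) With probability tending to one, $\max_wH_w\le n^{7/4}$.*

*(c) As $k\to\infty$ and then $M\to\infty$, the average $\operatorname{av}[(U_w+U_w^{-1})1\{U_w+U_w^{-1}>M\}]$ tends to zero in probability, and $\operatorname{av}[U_w1\{U_w>M\}]$ tends to zero in mean.*

**Proof.** Choose $r\in[3/2,d)$ with $r(1+\zeta)\ge d$, and an integer $m\ge(d-1)/\zeta$. Choose $\ell$ so that Lemma 8(b) holds for up to $m$ targets. Call $(x,w)$ *good* if it is $\ell$-separated. At most $Cn$ pairs are not good. Let $S$ be the sum of $g$ over those pairs. By Lemma 8(a), for $0<r_0<d-1$,
$$(ES^{r_0})^{1/r_0}\le Cn^{\max\{1,1/r_0\}}.\tag{8}$$
Put $Z=Y^{1+\zeta}$. Taking $r_0$ close to $d-1$ shows that $S\le CnZ$, except with probability $\epsilon/6$.

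The good pairs with $g>Z$ contribute, in expectation, at most
$$Cn^2Z^{1-r}\le CnZ\cdot nY^{-d}\le CnZ\epsilon.$$
Their contribution is therefore at most $CnZ$, except with probability $\epsilon/6$.

Finally, let $S_x$ be the sum of $\min\{g(x,w),Z\}$ over the good partners $w$ of $x$. Expand $S_x^m$, and select a maximal separated sublist from each tuple $(w_1,\dots,w_m)$. Every unselected entry is within distance $2\ell$ of a selected one. Hence at most $Cn^j$ tuples have $j$ selected entries, and by Lemma 8(b) each has expectation at most $CZ^{m-j}$. Since $n\le Z$, we get $ES_x^m\le CZ^m$. By the inequalities of Minkowski and Markov,
$$\sum_xS_x\le CnZ\epsilon^{-1/m}\le CnY^{1+2\zeta},$$
except with probability $\epsilon/6$. Since $\zeta$ is arbitrary, (4) gives (a).

For the rest, write
$$n^{-1}\sum_x[g(x,w)+g(w,x)]=A_w+B_w,$$
where $A_w$ is the contribution of the good pairs. Then $EA_w^{3/2}\le C$, so $\max_wA_w=O_P(n^{2/3})$. Also $S=O_P(n^{4/3})$, by (8) with $r_0=3/4$. Since $H_w\le nA_w+S$, this proves (b).

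By (4) and the inequality $\sum_x1/s_x\ge n^2$, we have $U_w+U_w^{-1}\le A_w+B_w$. The first average in (c) is thus at most
$$2\operatorname{av}[A_w1\{A_w>M/2\}]+4S/n^2,$$
which tends to zero in probability. The second average is at most the first, and at most 1. This completes the proof.

**Lemma 10** *As $k\to\infty$, in probability,*
$$\operatorname{av}\frac1{U_w}\to\frac d{d-1},\qquad\operatorname{av}\frac{1-|q_w|^2}{U_w}\to\frac d{d+1}.$$
*Moreover, $1/U_o$ is bounded in probability.*

**Proof.** Let $G\le1$ be the geometric mean of the $U_w$. For a word $a$ of length at most $k$, let $w^a$ consist of the first $k$ letters of $aw$. The predecessors of $w^a$ are the contexts $w^{ia}$, $i\in I$.

Let $f$ be the sum, over $m<j\le k$, of the laws of the edges $w^{ia}\to w^a$, with $ia$ uniform in $I^j$. Then $|f|\le3d^{-m/2}$. Telescoping gives
$$d^{-m}\sum_{a\in I^m}\log U_{w^a}-\log G=\sum_ef_e\log q_e-\sum_ef_e\log\check q_e.$$
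By Proposition 1, the two sums on the right have the same mean, and each has variance at most $C|f|^2$. Hence, for every $w$,
$$E\Big(d^{-m}\sum_{a\in I^m}\log U_{w^a}-\log G\Big)^2\le Cd^{-m}.\tag{9}$$

Now choose $w$ uniformly, independently of $Q$. Write $U^a=U_{w^a}$, and let $q^{ia}$ be the transition probability from $w^{ia}$ to $w^a$. I omit the superscript when $a$ is empty. Stationarity gives $U^a=\sum_iq^{ia}U^{ia}$. Define
$$W_0^a=1,\qquad W^a_{\ell+1}=\sum_iq^{ia}W_\ell^{ia}.\tag{10}$$
Thus $W_\ell$ is the sum of column $w$ of the $\ell$-step transition matrix on contexts, and its average over $w$ is exactly 1.

If $a$ is uniform of a given length, then $w^a$ is uniform. So the law of the array seen from a fixed $a$ is at most a constant times its law seen from the root. Lemma 9(c) and (9) now show that $G$ and each $U^a$ are tight in $(0,\infty)$. Consider any subsequential limit in law of $(G,(q^a),(U^a))$.

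Distinct words give distinct contexts with probability tending to one. In the limit, therefore, the $q^a$ are IID Beta$(1,d-1)$. Since $dEq^a=1$ and $dE(q^a)^2=2/(d+1)<1$, each $W^a_\ell$ converges in $L^2$ to a limit $W^a$. The same variance contraction shows that the limit is unchanged if (10) is started from independent gamma variables of shape $d$ and mean 1. By the beta-gamma identity, (10) preserves that law. Hence $W$ has that gamma law, and $E(1/W)=d/(d-1)$.

I next show that, in the limit, $U$ is proportional to $W$. The Cauchy–Schwarz inequality gives
$$\sqrt{UW}\ge\sum_iq^i\sqrt{U^iW^i}.\tag{11}$$
For finite $k$, the rows of $Q$ sum to one, so
$$E\sum_iq^i\sqrt{U^iW^i_\ell}=E\sqrt{UW_\ell}.$$
This identity survives as $k\to\infty$, because $EU^i\le d$ and $W_\ell\le d^\ell$. It then survives as $\ell\to\infty$, by $L^2$ convergence. Thus equality holds in (11) almost surely, and $U^i/W^i=U/W$ for every $i$.

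The comparison of laws above gives the same conclusion at every $a$. Hence $U^a/W^a=U/W$ for all $a$. Take logarithms, average over $a\in I^m$, and let $m\to\infty$. By (9), which passes to the limit by Fatou's lemma, and the law of large numbers for the independent $W^a$,
$$U/W=Ge^{-E\log W}.$$

Return to finite $k$ and put $c_k=Ge^{-E\log W}$, a bounded function of $Q$. Since the subsequence was arbitrary, $U-c_kW_\ell\to0$ in probability as $k\to\infty$ and then $\ell\to\infty$. The convergence also holds in mean, by Lemma 9(c) and the $L^2$ bound on the limiting $W_\ell$. Both $U$ and $W_\ell$ average to 1 over $w$, so $E|1-c_k|\to0$. In particular, (9) with $m=0$ and $w=o$ shows that $\log U_o$ is tight.

Finally, put $\phi(u)=\min\{1/u,M\}$. For fixed $\ell$, the average over $w$ of $(1-|q_w|^2)\phi(W_\ell)$ has variance $O(1/n)$, since each term depends only on nearby rows. Except for boundedly many $w$, the row $q_w$ is independent of $W_\ell$. The mean therefore tends to $\frac{d-1}{d+1}E\phi(W_\ell)$. Let $\ell\to\infty$, and then let $M\to\infty$ using Lemma 9(c). This proves the second limit. The first is obtained by omitting the factor $1-|q_w|^2$, which completes the proof.

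**Proof of Theorem 7(b).** The upper bound follows from Proposition 4 and Lemma 9(a), since the logarithm can be absorbed in $Y^\zeta$. Theorem 5 gives the lower bound $cn^2/\delta^2$. It remains to prove the lower bound $cn\epsilon^{-1/(d-1)}/\delta^2$.

Let $p=1-q_{o0}$ be the probability of leaving $o$. Then $\lambda^k\{p\le\eta\}=\eta^{d-1}$. Also $1/s_o=1+pR$, where the mean return time $R$ after leaving $o$ is independent of $p$. By Lemma 10, there is a constant $C_1$ such that $R\le C_1n$ with probability at least $1/2$.

Let $\lambda'$ be $\lambda^k$ conditioned on $p\le\eta=(8\epsilon)^{1/(d-1)}$. At the waiting time, (3) fails with $\lambda'$-probability at most $1/4$. So, with $\lambda'$-probability at least $1/4$, (3) holds and $1-s_o\le C_1\eta n$. In that case at least $n/4$ contexts have $s_w\le2C_1\eta$. Lemma 6, with $b=2C_1\eta n$, gives $t\ge cn/(\eta\delta^2)$, which completes the proof.

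**Proof of Theorem 7(a).** Let $\delta=\delta_k\le1$ be any sequence, and put $\kappa=d/(d+1)$ and $u=n^2/\delta^2$. I shall show that, uniformly for $u\le T\le8u$, the posterior concentrates where
$$|\theta'-\theta|^2=(2\kappa+o(1))\,n^2/T.\tag{12}$$
Error terms are understood in $\nu$-probability.

*Counts.* Lemmas 9 and 10 give
$$\max_w1/s_w\le n^{7/4},\qquad\sum_w1/s_w=O(n^2),\qquad\sum_w1/s_w^2=o(n^4).\tag{13}$$
At any given $T\ge u$, apply Proposition 3 with $\eta=\delta n^{-1/10}$. On the event of Lemma 9(b), the total failure probability is at most $Cn\exp(-cn^{1/20})$. Using a finite grid of dates and monotonicity, we obtain $N_w(T)=(1+o(1))Ts_w$, uniformly in $w$ and $T\in[u,8u]$.

Also, the empirical vector $\hat s$ at time $\lceil u\rceil$ is within $\delta n^{-1/10}$ of $s$, with probability tending to one. By (2), all later posteriors concentrate on $|s'-s|\le2\delta n^{-1/10}$. So $s$ is negligible in (12).

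*The Dirichlet mean.* Let $\Pi_T$ be the product Dirichlet law whose parameters are one plus the edge counts, and let $\bar Q_T$ be its mean. After $N$ letters of the stack at $w$ have been read,
$$\bar q_w-q_w=\frac{S_w(N)+O(1)}{N+d},$$
where $S_w$ is a centered random walk with bounded steps of total variance $v_w=1-|q_w|^2$.

Fix a small $\eta>0$ and a date $T_0\in[u,8u]$. Let $Z_w^+$ and $Z_w^-$ be the largest and smallest values of $T_0s_w|\bar q_w-q_w|^2$ over $|N/(T_0s_w)-1|\le2\eta$. Given $Q$, these pairs are independent over $w$. Since $T_0s_w\ge n^{1/4}$, Doob's $L^2$ and $L^4$ inequalities give, uniformly in $w$,
$$E_QZ_w^\pm=v_w+O(\sqrt\eta)+o(1),\qquad E_Q(Z_w^\pm)^2\le C.$$
By (13), Lemma 10 and Chebyshev's inequality,
$$\sum_wZ_w^\pm/s_w=(\kappa+O(\sqrt\eta)+o(1))\,n^2.$$
These two sums bracket $T_0|\bar Q_T-Q|^2$ for $T_0\le T\le\min\{(1+\eta)T_0,8u\}$. Cover $[u,8u]$ by finitely many such intervals and let $\eta\to0$. Uniformly in $T$,
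$$|\bar Q_T-Q|^2=(\kappa+o(1))\,n^2/T.\tag{14}$$

*The Dirichlet spread.* Under $\Pi_T$,
$$E|Q'-\bar Q_T|^2=\sum_w\frac{1-|\bar q_w|^2}{N_w+d+1}=(\kappa+o(1))\,n^2/T.$$
Here replacing $\bar q_w$ by $q_w$ costs at most $2|\bar Q_T-Q|(\sum_wN_w^{-2})^{1/2}=o(n^2/T)$. Thus $|Q'-Q|^2$ has mean $(2\kappa+o(1))n^2/T$ under $\Pi_T$. The fourth central moments of row $w$ are $O(N_w^{-2})$, so its variance is at most
$$C\sum_w\big(N_w^{-2}+|\bar q_w-q_w|^2/N_w\big)=o(n^4/T^2).$$
Hence $T|Q'-Q|^2/n^2$ concentrates at $2\kappa$ under $\Pi_T$, uniformly in $T\in[u,8u]$.

*The initial context.* The true posterior has density $U'_{X_0}/D_T$ relative to $\Pi_T$, where $U'=ns'$ and $D_T=\int U'_{X_0}d\Pi_T$. Now $1/D_T$ is the likelihood ratio of the data under a uniform initial context to the data under $\nu$. It is a martingale of mean 1, so $\sup_T1/D_T\le M$ with probability at least $1-1/M$. On that event, for every $T$ and $A$,
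$$\psi_T(A)\le\psi_T\{U'_{X_0}>M\}+M^2\Pi_T(A).$$
Since $\nu\{U_{X_0}>M\}=E\operatorname{av}[U_w1\{U_w>M\}]$, Lemma 9(c) and (2) make the first term uniformly small when $M$ is large. This proves (12).

By (12), for each small $\eta>0$, the posterior mass of the $\delta$-ball tends to zero at $T=\lfloor(2\kappa-\eta)u\rfloor$. It tends to one uniformly on $[(2\kappa+\eta)u,8u]$. By (14), the estimator $(\bar Q_{\lfloor8u\rfloor},\hat s)$ is within $\delta/2$ of $\theta$ with probability tending to one. So (2) covers all later dates, which completes the proof of the theorem.

## 4 Coherent Model Revision

Two standard ways of relating priors on nested models are conditioning and marginalization (see Consonni and Veronese, 2008).

Conditioning costs nothing to first order. Let $\mu^0=\lambda^0$ and $\mu^k=(1-\eta_k)\lambda^k+\eta_k\mu^{k-1}$, with $0<\eta_k<1$ and $\eta_k\to0$. Then $\mu^k$, conditioned on $M(k-1)$, is $\mu^{k-1}$. By (2), the posterior mass of $M(k-1)$ is negligible at all dates, so Theorem 7(a) holds for these priors too.

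Marginalization is different. The *projection* of a stationary process to $M(k)$ is the chain of order $k$ with the same law of $k+1$ consecutive letters. This is the chain that appears in Radner's Corollary 8. Call $(\mu^k)_{k\ge0}$ *coherent* if, for every $k$, the projection of $\mu^{k+1}$ is $\mu^k$.

**Theorem 11** *For each $\sigma\in(0,1)$ there is a $c>0$ such that every coherent sequence of $\sigma$-diffuse priors satisfies, for large $k$,*
$$t(\mu^k,\delta,\epsilon)\ge c\,(d^2+c)^k/\delta^2.$$

**Proof.** The idea is that uncertainty at the earlier orders commits the DM to believing that many long contexts are very rare.

For a row $q$, put $a(q)=\sum_i\sqrt{q_i/d}$. Then $a(q)\le1$, with equality only at the uniform row. Call $q$ *flat* if $a(q)>1-\beta$. Choose $\beta>0$ so small that the uniform probability $r$ of a flat row satisfies $2r^{1/10}<\sigma$. In $M(j)$, the event that more than a tenth of the rows are flat has $\lambda^j$-measure at most $(2r^{1/10})^{d^j}<\sigma^{d^j}$. By diffuseness, its $\mu^j$-probability is less than $1/10$.

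Draw $\theta$ from $\mu^k$, and let $P(v)$ be the probability it assigns to a word $v$. For $v\in I^j$ with $j<k$, the row $q_v=(P(vi)/P(v))_{i\in I}$ belongs to the projection of $\theta$ to $M(j)$. By coherence, that projection has law $\mu^j$.

Choose $w\in I^k$ uniformly and independently. Each of its prefixes $w[0],\dots,w[k-1]$ has a flat row with probability at most $1/5$. Call $w$ *lean* if at least $k/5$ of these rows are not flat. By Markov's inequality, $w$ is lean with probability at least $3/4$. Hence, with $\mu^k$-probability at least $1/2$, at least half of the contexts are lean.

Summing over the letters of $w$ from last to first gives the identity
$$\sum_{w\in I^k}\frac{\sqrt{s_w/n}}{\prod_{j<k}a(q_{w[j]})}=1.$$
Therefore
$$\sum_{w\text{ lean}}\sqrt{s_w/n}\le(1-\beta)^{k/5}.$$
With $b=16(1-\beta)^{2k/5}$, at most $n/4$ lean contexts can have $s_w>b/n$.

Thus, with prior probability at least $1/2-2\epsilon\ge1/10$, at least $n/4$ contexts have $s_w\le b/n$ and (3) holds at the waiting time. Diffuseness and Lemma 6 now give
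$$t(\mu^k,\delta,\epsilon)\ge c\,\big[d^2(1-\beta)^{-2/5}\big]^k/\delta^2,$$
which completes the proof.

The next example shows that coherent diffuse sequences exist, and that no base larger than $d^2$ is a lower bound for all of them.

**Theorem 12** *For every $\eta>0$ there are a $\sigma\in(0,1)$ and a coherent sequence of $\sigma$-diffuse priors $\mu^k$, each with the same support as $\lambda^k$, such that for $k\ge1$*
$$t(\mu^k,\delta,\epsilon)\le C\,(d^2+\eta)^k\log^3(1/\epsilon)/\delta^2.$$

**Proof.** I construct one random stationary process and let $\mu^k$ be the law of its projection. Coherence is then automatic.

*Construction.* A doubly stochastic $d\times d$ matrix $O$ is determined by its entries $O_{ab}$ with $a,b\ne0$. In these coordinates, choose a small box of such matrices, all with entries at least $1/(2d)$ and with rows satisfying $a(q)\le1-\beta$ for some $\beta>0$. Choose $\rho<1$ with $\sqrt\rho>1-\beta$ and $d^2/\rho<d^2+\eta$.

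For each finite word $v$, draw $O^v$ independently and uniformly from the box. For $j\ge1$, let $P_j$ be the stationary chain of order $j$ in which $b$ follows $av$ with probability $O^v_{ab}$, where $v\in I^{j-1}$. Its blocks of length $j$ are uniformly distributed. Let $P_0$ be IID, with law given by row 1 of one more independent matrix from the box. Put
$$P=\sum_{j\ge0}(1-\rho)\rho^jP_j.$$
The projection $(Q,s)$ of $P$ to $M(k)$ satisfies
$$q_e\ge\frac1{2d},\qquad s_{e^-}q_e\ge(\rho/d)^{k+1},\qquad\prod_ws_w\le(C\rho^k/n)^n.\tag{15}$$
The first bound holds for every component, and the second comes from the components with $j>k$. The third follows from the inequality of the arithmetic and geometric means, since
$$\operatorname{av}\sqrt{ns_w}\le\sum_j\rho^{j/2}(1-\beta)^{\max\{k-j,0\}}\le C\rho^{k/2}.$$

*Density.* I claim that $Q$ has density at most $C^n$ relative to $\lambda^k$. Let $y$ list the probabilities of the words of lengths $1,\dots,k+1$ whose first and last letters are nonzero. There are $D=(d-1)n$ such words. For $avb$ of length $j+1$,
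$$P(avb)=(1-\rho)(\rho/d)^jO^v_{ab}+\text{a function of }P_0,\dots,P_{j-1},$$
and similarly for single letters. This triangular form shows that $y$ has density at most $(Cn\rho^{-k})^D$.

It therefore suffices to show that, wherever (15) holds,
$$|\det\partial y/\partial Q|\le C^n\prod_ws_w^{d-1}\le(C\rho^k/n)^D.\tag{16}$$
(A related change of variables appears in Sabot, 2011.) Regard $s$ temporarily as a free variable, and put $z_{wj}=s_wq_{wj}$. The map $(Q,s)\mapsto z$ has Jacobian $\prod_ws_w^{d-1}$.

Let $\mathcal L$ be the square linear map $z\mapsto(y,b)$ defined as follows. The coordinate of $y$ at a word is the sum of $z_e$ over the edges beginning with that word. The vector $b$ lists $\sum_ez_e$ and the values of $\operatorname{div}z$ away from $o$. At most $d^{j+1}$ rows of $\mathcal L$ correspond to words of length $j+1$, and each has norm $d^{(k-j)/2}$. The other rows have norm at most $\sqrt{2d}$, except for one of norm $\sqrt{dn}$. Hadamard's inequality gives $|\det\mathcal L|\le C^n$.

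The vector $s$ is the stationary probability vector exactly when $b=(1,0,\dots,0)$. Schur's determinant formula thus gives
$$|\det\mathcal L|\prod_ws_w^{d-1}=|\det\partial b/\partial s|\;|\det\partial y/\partial Q|,$$
where the last derivative is taken with $s$ stationary. By the matrix-tree theorem, $|\det\partial b/\partial s|$ is the total $Q$-weight of the rooted spanning trees. It is therefore at least $(2d)^{-n}$. This proves (16) and the claim.

*Support.* Independently of $P$, draw a chain $P'$ by choosing an order, with every order possible, and then using the uniform prior. Also draw an independent integer $m\ge1$ with $\Pr\{m>r\}=20^{-r}$ for integers $r\ge0$. Let $\mu^k$ be the law of the projection of
$$m^{-1}P+(1-m^{-1})P'.$$
Large values of $m$ give $\mu^k$ the same support as $\lambda^k$. Since $m=1$ with probability $19/20$, the density bound makes all the $\mu^k$ diffuse with a common $\sigma$.

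*Waiting time.* Under $\mu^k$, the edge probabilities $z_e=s_{e^-}q_e$ are at least $z_*=(\rho/d)^{k+1}/m$. For $v\ne w$, let $\phi(x)$ be the probability of reaching $v$ before $w$ from $x$, with $\phi(v)=1$ and $\phi(w)=0$. The commute-time identity and stationarity give
$$\frac1{E_v\tau_w+E_w\tau_v}=s_vP_v\{\tau_w<\tau_v\}=\frac12\sum_ez_e[\phi(e^-)-\phi(e^+)]^2.$$
Neither equality requires reversibility. Since $\sum_ef^{vw}_e[\phi(e^-)-\phi(e^+)]=1$, Proposition 2 shows that the right side is at least $z_*/72$. Also $E_w\tau_w=1/s_w\le1/z_*$. Hence
$$\Gamma\le72n/z_*\le Cm(d^2/\rho)^k.$$
With probability at least $1-\epsilon/2$ we have $m\le C\log(1/\epsilon)$. Proposition 4 now completes the proof.

Two quantitative questions remain open. Theorem 7(b) leaves a factor $Y^{o(1)}$ undetermined when $\epsilon$ varies with $k$. Theorems 11 and 12 show that the best base for coherent $\sigma$-diffuse priors exceeds $d^2$ and tends to $d^2$ as $\sigma\to0$, but they do not determine how fast.
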